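\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\CC}{\mathbf C}
\newcommand{\cS}{\mathcal S}
\newcommand{\K}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathbf e}
\newcommand{\zz}{\mathbf z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Higher-Order Normality and Gaps of Arbitrary Dimension in Impulsive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
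Higher-order normality rules out infimum gaps between a control-affine problem with unbounded controls and its impulsive extension, but it is not necessary for this. We relate it to a stronger property, the absence of gaps for continuous \emph{families} of processes. Let the state space be Euclidean and the target regular (for instance convex, or a $C^1$ submanifold). If all feasible impulsive processes are higher-order normal, then in the $L^1$-control topology the extended feasible set is homeomorphic to the original one, by a map arbitrarily close to the identity. If all feasible processes are normal, both sets are Hilbert manifolds, the $L^1$ and uniform topologies give the extended set the same weak homotopy type, and the min-max values of the two problems agree. We also prove a converse for smooth data, nonnegative controls and an inactive energy bound. At a nondegenerate bang-bang abnormal extremal with an impulse a gap always occurs, and the least number of parameters needed to detect it is the Morse index. Infimum gaps are the case of index zero.
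\end{abstract}

\end{frontmatter}

\section{Introduction}

A control problem with unbounded controls is usually extended by admitting impulsive processes, along which the state may jump \cite{BR}. When there are endpoint constraints, one may ask two things of this extension:
\begin{itemize}
\item[i)] that each feasible extended process be a limit of feasible original ones;
\item[ii)] that the same be true of each continuous family of feasible extended processes.
\end{itemize}
Property i) says that the extension lowers the infimum of no continuous cost. Property ii) is needed to approximate impulsive strategies continuously with respect to parameters, and to compare mountain pass and other min-max values.

Property i) has been studied at length. The guiding principle goes back to Warga \cite{warga}:
\begin{equation}\label{principle}
\textit{an infimum gap can occur only at an abnormal extremal.}
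\end{equation}
See \cite{PV} for relaxation, \cite{MRV,FM} for the impulsive extension, and \cite{PR} for a common framework. Motta, Palladino and Rampazzo proved \eqref{principle} for the higher-order Maximum Principle of \cite{AMR}, which involves iterated Lie brackets. They did so first for the uniform distance between trajectories \cite{MPR22} and then for the $L^1$-distance between controls \cite{MPR26}; see also \cite{MPR26b}. They also stress that normality is far from necessary, and that the validity of \eqref{principle} can depend on the topology.

In this paper we study property ii). We define a \emph{local gap of dimension $k$} as an obstruction to replacing a $k$-parameter family of feasible extended processes by original ones, keeping its boundary fixed. Dimension zero is the usual local infimum gap. We work in $\R^n$, without state constraints, with a target that is regular in the sense of Definition \ref{Dreg}, and with transversality expressed by the Clarke tangent cone. As in \cite{MPR26}, bracket conditions are imposed only when the energy bound is inactive. The results are the following.
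\begin{itemize}
\item[i)] Near higher-order normal processes, the feasible set is a Hilbert manifold, and a homeomorphism arbitrarily close to the identity removes all impulsive processes from it. Its weak homotopy type is the same in the $L^1$ and in the uniform topology (Theorem \ref{Tmain}).
\item[ii)] Hence \eqref{principle} holds for gaps of every dimension, and normality forces the min-max values of the two problems to agree (Theorem \ref{Tnogap}).
\item[iii)] Conversely, let the data be smooth, the controls nonnegative and the energy bound inactive. Then \emph{every} nondegenerate bang-bang abnormal extremal with an impulse carries a gap, and the least dimension of such a gap is its Morse index (Theorem \ref{Tindex}).
\end{itemize}
For the extremals in iii), this explains why the converse of \eqref{principle} fails: the infimum detects only those of index zero. In dimension zero, \cite{MPR26} allows more general targets and state spaces than we do.

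The closest topological results concern unconstrained controls and controlled vector fields that are bracket generating on their own. In that case the endpoint map is a fibration for the $L^1$ topology \cite{Sar,DR,BL}, and the correction of endpoints by commutators of flows, which we borrow, is the main tool. For generic sub-Riemannian structures, the influence of singular curves on the homotopy of energy sublevels is studied in \cite{ABL}. We make no controllability assumption. Our basic tool is an iteration of Lyusternik--Graves type \cite{Graves}, which replaces set separation and yields a continuous retraction onto the feasible set. For iii) we use the reduction to switching times familiar from second-order conditions for bang-bang controls \cite{ASZ}; the case of index zero is a sufficient condition of that kind.

\subsection{Notations}
Let $\cC\subseteq\R^m$ be a closed cone, $\cS\subseteq[0,+\infty)\times\R^n$ a closed \emph{target}, and $K\in(0,+\infty]$ an \emph{energy bound}. The original system and its constraints are
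\begin{equation}\label{orig}
\begin{gathered}
\dot x=f(x)+\sum_{i=1}^m g_i(x)u^i,\qquad x(0)=\check x,\qquad u\in L^1([0,T],\cC),\\
(T,x(T))\in\cS,\qquad \|u\|_{L^1}\le K .
\end{gathered}
\end{equation}
Set $\CC:=\{(w^0,w)\in[0,+\infty)\times\cC:\ w^0+|w|=1\}$, and let $\ee_0,\dots,\ee_m$ be the canonical basis of $\R^{1+m}$. We identify an \emph{extended process} with its control $z=(S,a)$, where $S>0$ and $a=(w^0,w)\in L^\infty([0,S],\CC)$. Its trajectory $q=(y^0,y)$ solves
\begin{equation}\label{ext}
\frac{dq}{ds}=F(q,a):=\sum_{i=0}^m w^iF_i(q),\qquad q(0)=(0,\check x),
\end{equation}
where $F_0(q):=(1,f(y))$ and $F_i(q):=(0,g_i(y))$. We put $E(z):=q(S)$ and $\beta(z):=\int_0^S|w|\,ds$.

The process is \emph{feasible} if $E(z)\in\cS$ and $\beta(z)\le K$. It is \emph{strict-sense} if $w^0>0$ a.e., and \emph{impulsive} otherwise. The time change $s=t+\int_0^t|u|$ identifies the controls in \eqref{orig} with the strict-sense processes. We write $X$ and $X_+$ for the sets of extended and of strict-sense processes, and $X^\cS$, $X^\cS_+$ for their feasible parts.

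Controls are extended by zero beyond $S$. The $L^1$-control distance of \cite{MPR26} is then
\[
\dd(z_1,z_2):=\int_0^\infty\big(|w^0_1-w^0_2|+|w_1-w_2|\big)\,ds .
\]
The \emph{uniform distance} is
\[
\dd_\infty(z_1,z_2):=\sup_{s\ge0}|\Gamma_{z_1}(s)-\Gamma_{z_2}(s)|,\qquad
\Gamma_z(s):=\int_0^s(w^0,w,|w|)\,ds' .
\]
One has $\dd_\infty\le2\dd$, and $S$, $E$, $\beta$ are $\dd_\infty$-continuous. Topological terms, and the open balls $B_r(z)$, refer to $\dd$ unless $\dd_\infty$ is mentioned. Let $D^k$ be the closed unit ball of $\R^k$, with $\partial D^0=\emptyset$.

\begin{definition}\label{Dgap}
At $\hat z\in X^\cS$ there is a \emph{local gap of dimension $k$} if, for some $r>0$, every neighborhood of $\hat z$ contains the image of a continuous map $\phi:D^k\to X^\cS$ such that $\phi(\partial D^k)\subseteq X_+$ and $\phi|_{\partial D^k}$ has no continuous extension $D^k\to X^\cS_+\cap B_r(\hat z)$.
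\end{definition}

For $k=0$ this means that $X^\cS_+\cap B_r(\hat z)=\emptyset$ for some $r>0$. For a continuous cost, that is equivalent to a local infimum gap in the sense of \cite{MPR26}.

\section{Some preliminaries}

\subsection{Lie brackets}
We set $[h,k]:=Dk\cdot h-Dh\cdot k$. Fix $m_1\in\{0,\dots,m\}$ such that $\cC$ contains the first $m_1$ coordinate axes. An \emph{admissible bracket} is an iterated bracket $B$ of $g_1,\dots,g_{m_1}$, with $l\ge2$ entries, in which each entry enclosed by $j$ pairs of brackets is of class $C^j$. If $B$ is admissible, so is $-B$.

Consider the iterated commutator of flows associated with $B$, with each flow run for time $t^{1/l}$. It is the flow of a piecewise constant process $\omega_B(t)$ with values in $\{\pm\ee_1,\dots,\pm\ee_{m_1}\}$. By the asymptotic formula of Feleqi and Rampazzo \cite{FR}, for every $y_*$ it has the form
\begin{equation}\label{asym}
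y\mapsto y+t\,B(y_*)+o(t)\qquad\text{as }(t,y)\to(0,y_*).
\end{equation}

\subsection{Regular targets}
\begin{definition}\label{Dreg}
The target $\cS$ is \emph{regular} if each of its points has a neighborhood $V\subseteq\R^{1+n}$ with a continuous map $\Pi:V\to\cS$ and a constant $L$ such that $|\Pi(q)-q|\le L\dist(q,\cS)$ on $V$.
\end{definition}
This is a local form of the $\mathcal L$-retracts of \cite{BK}. It holds for convex and for prox-regular sets, and it is preserved by bi-Lipschitz changes of coordinates. In particular it holds for $C^1$ submanifolds with corners.

The \emph{Clarke tangent cone} $\K$ to $\cS$ at $\bar q$ is the closed convex cone of those $v$ for which $\dist(q+tv,\cS)/t\to0$ as $t\downarrow0$ and $q\to\bar q$ in $\cS$. By compactness of the unit sphere,
\begin{equation}\label{clarke}
\dist(q+v,\cS)=o(|v|)\qquad\text{as $q\to\bar q$ in $\cS$ and $v\to0$ in $\K$.}
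\end{equation}
For a regular target, the map $v\mapsto\Pi(\bar q+v)$ shows that $\K$ is a QDQ approximating cone in the sense of \cite{PR,MPR26}.

\subsection{Hilbert manifolds}
A \emph{Hilbert manifold} is a separable metrizable space locally homeomorphic to $\ell^2$. Recall that open subsets, retracts and finite products of absolute neighborhood retracts (ANRs) are ANRs. We use four known facts.
\begin{itemize}
\item[(T1)] The closed decomposable set $L^1([0,1],\CC)$ is a retract of $L^1([0,1],\R^{1+m})$, hence an ANR \cite{BC}.
\item[(T2)] Let $(M,\delta)$ be a separable, completely metrizable ANR. Suppose that for all continuous $\eps:M\to(0,\infty)$ and $\phi_k:[0,1]^k\to M$, $k\ge1$, there are continuous maps $\psi_k:[0,1]^k\to M$ with $\delta(\psi_k,\phi_k)<\eps\circ\phi_k$, whose images are pairwise disjoint and form a locally finite family. Then $M$ is a Hilbert manifold \cite{Tor}.
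\item[(T3)] Let $(M,\delta)$ be a Hilbert manifold and $Z\subseteq M$ a countable union of closed sets. Suppose that some homotopy $\cH_t:M\to M$ has $\cH_0=\mathrm{id}$ and $\cH_t(M)\cap Z=\emptyset$ for $t>0$, so that those closed sets are $Z$-sets. Then for every continuous $\eps:M\to(0,\infty)$ there is a homeomorphism $h:M\to M\setminus Z$ with $\delta(h(x),x)<\eps(x)$ \cite{And}.
\item[(T4)] A continuous map $\varphi:M\to M'$ is a weak homotopy equivalence if $\varphi^{-1}(V)\to V$ is one for every $V$ in some basis of $M'$ \cite{McC}.
\end{itemize}

\section{Main results}
Throughout the paper the following hypotheses are in force:
\begin{itemize}
\item[(i)] $f,g_1,\dots,g_m$ are of class $C^1$, bounded, and have bounded derivatives;
\item[(ii)] $\cC\neq\{0\}$ is a closed cone, not necessarily convex;
\item[(iii)] the target $\cS$ is regular.
\end{itemize}
For a covector $P=(p_0,p)$ and $\pi\in\R$, set $H(q,P,\pi,a):=P\cdot F(q,a)+\pi|w|$.

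\begin{definition}\label{Dab}
Let $z=(S,a)\in X^\cS$ have trajectory $q=(y^0,y)$, and let $\K$ be the Clarke tangent cone to $\cS$ at $q(S)$. We call $z$ an \emph{abnormal higher-order extremal} if there are $\pi\le0$ and a nonzero solution $P=(p_0,p)$ of $\dot P=-P\cdot D_qF(q,a)$ such that:
\begin{itemize}
\item[(i)] $P(S)\cdot v\ge0$ for all $v\in\K$;
\item[(ii)] $H(q(s),P(s),\pi,c)\le0$ for all $s\in[0,S]$ and $c\in\CC$, with equality for a.e.\ $s$ when $c=a(s)$;
\item[(iii)] if $\beta(z)<K$, then $\pi=0$ and $p(s)\cdot B(y(s))=0$ for all $s\in[0,S]$ and all admissible brackets $B$.
\end{itemize}
Otherwise $z$ is \emph{higher-order normal}, or briefly \emph{normal}.
\end{definition}

These are the conditions of \cite{MPR26}, for the cone $\K$ and with zero cost multiplier. The further identity listed there, which involves $[f,B]$, follows by differentiating (iii).

\begin{theo}[Structure of the feasible set]\label{Tmain}
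There is a set $\cR\subseteq X^\cS$, relatively open for $\dd_\infty$ and containing all normal processes, with the following properties.
\begin{itemize}
\item[\rm(a)] $(\cR,\dd)$ is a Hilbert manifold.
\item[\rm(b)] Let $\Omega$ be open in $X^\cS$, with $\Omega\setminus X_+\subseteq\cR$, and let $\eps:\Omega\to(0,\infty)$ be continuous. Then there is a homeomorphism
\[
h:\Omega\to\Omega\cap X_+\qquad\text{with}\qquad\dd(h(z),z)<\eps(z).
\]
There is also a homotopy $\cH:\Omega\times[0,1]\to\Omega$ with $\cH(z,0)=z$ and $\cH(z,t)\in X_+$ for $t>0$. In particular, the inclusion of $\Omega\cap X_+$ in $\Omega$ is a homotopy equivalence.
\item[\rm(c)] If $\Omega\subseteq\cR$ is relatively open for $\dd_\infty$, the identity $(\Omega,\dd)\to(\Omega,\dd_\infty)$ is a weak homotopy equivalence.
\end{itemize}
\end{theo}

Thus $X^\cS$ and $X^\cS_+$ are homeomorphic whenever all feasible impulsive processes are normal.

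Let $\Psi:\R^{1+n}\to\R$ be a continuous cost. Given a finite polyhedral pair $(D,D_0)$ and a continuous map $\phi_0:D_0\to X^\cS_+$, consider
\[
\inf_\phi\ \max_{x\in D}\ \Psi\big(E(\phi(x))\big),
\]
where $\phi$ ranges over extensions of $\phi_0$ to $D$. Call this value $c_+$, $c_e$ or $c_\infty$ according as $\phi$ is required to be continuous into $(X^\cS_+,\dd)$, $(X^\cS,\dd)$ or $(X^\cS,\dd_\infty)$. Clearly $c_\infty\le c_e\le c_+$. The pair $(\{0\},\emptyset)$ gives the infimum, and $([0,1],\{0,1\})$ gives mountain pass values.

\begin{theo}[No gap in any dimension]\label{Tnogap}\
\begin{itemize}
\item[\rm(a)] If a local gap of some dimension occurs at $\hat z\in X^\cS$, then $\hat z$ is an abnormal higher-order extremal.
\item[\rm(b)] If, for some $c>c_\infty$, all feasible processes of cost less than $c$ are normal, then $c_+=c_e=c_\infty$.
\end{itemize}
\end{theo}

Theorem \ref{Tmain} also gives information on the original system alone. The next statement covers fibers of the endpoint map that contain singular controls.

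\begin{cor}\label{Cfiber}
Suppose that $g_1,\dots,g_{m_1}$ and the admissible brackets span $\R^n$ at $\check x$. Then, for all $T>0$ and $x_1\in\R^n$, the set $\{u\in L^1([0,T],\cC):x(T)=x_1\}$, with the $L^1$ topology, is a Hilbert manifold.
\end{cor}

We turn to the converse of Theorem \ref{Tnogap}(a). Let $\cC=[0,+\infty)^m$, so that there are no admissible brackets. Let the vector fields be $C^\infty$, and let $\cS$ be a $C^\infty$ submanifold without boundary near the endpoint under consideration. Fix indices $i_1,\dots,i_N\in\{0,\dots,m\}$, not all zero, with $i_j\ne i_{j+1}$. For $\theta\in(0,\infty)^N$, let $z_\theta$ be the impulsive process that uses the constant controls $\ee_{i_1},\dots,\ee_{i_N}$ in this order, for durations $\theta_1,\dots,\theta_N$.

Suppose that $\hat z=z_{\hat\theta}=(\hat S,\hat a)$ is an abnormal extremal with $\beta(\hat z)<K$, trajectory $\hat q$ and multiplier $P$. Put
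\[
s_j:=\hat\theta_1+\dots+\hat\theta_j,\qquad\sigma_i(s):=P(s)\cdot F_i(\hat q(s))\le0 .
\]
Since $P(\hat S)$ is a nonzero normal to $\cS$, near $E(\hat z)$ the target is the zero set of a smooth submersion $\Phi=(\Phi',\Phi'')$, where $\Phi''$ is scalar and $D\Phi''(E(\hat z))=P(\hat S)$. Set $(G',G'')(\theta):=\Phi(E(z_\theta))$. Then $DG''(\hat\theta)=0$, because $\partial_jG''(\hat\theta)=\sigma_{i_j}(s_j)=0$.

\begin{definition}\label{Dnd}
We call $\hat z$ a \emph{nondegenerate bang-bang abnormal extremal} if $P$ and $\Phi$ can be chosen so that:
\begin{itemize}
\item[(N1)] $\sigma_i(s)<0$ unless $i=i_j$ and $s\in[s_{j-1},s_j]$ for some $j$;
\item[(N2)] $P(s_j)\cdot[F_{i_j},F_{i_{j+1}}](\hat q(s_j))\ne0$ for $1\le j<N$;
\item[(N3)] $DG'(\hat\theta)$ is onto, and $D^2G''(\hat\theta)$ is nondegenerate on $\ker DG'(\hat\theta)$.
\end{itemize}
Its \emph{index} $\nu$ is the Morse index of $-D^2G''(\hat\theta)$ on $\ker DG'(\hat\theta)$.
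\end{definition}

\begin{theo}[Gaps and Morse index]\label{Tindex}
In this setting, a nondegenerate bang-bang abnormal extremal of index $\nu$ has a local gap of dimension $\nu$, and none of smaller dimension. In particular, it has a local infimum gap if and only if $\nu=0$.
\end{theo}

\begin{example}
Every index occurs. Let $K=3m$ and $u^i\ge0$, and consider, starting from the origin,
\[
\dot x_i=u^i\quad(1\le i\le m),\qquad\dot x_{m+1}=-\sum_{0\le i<j\le m}x_ju^i\quad(u^0:=1),
\]
with the coefficients cut off for large $|x_j|$. For $0\le\nu\le m$, take the target
\[
t=1,\qquad x_{m+1}+\sum_{1\le i\le\nu}(x_i-1)^2-\sum_{\nu<i\le m}(x_i-1)^2=0 .
\]
Let $\hat z$ use $\ee_0,\dots,\ee_m$ in this order, each for unit time, and let $P(\hat S)=dx_{m+1}$. Writing $x_0:=y^0$, we find
\[
\sigma_i=-\sum_{i<j\le m}x_j-\sum_{0\le j<i}(1-x_j),\qquad[F_i,F_{i+1}]=\partial_{x_{m+1}},
\]
and $x_{m+1}\equiv0$ along every $z_\theta$. So $\hat z$ is nondegenerate of index $\nu$.

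For $m=\nu=1$, feasibility reads $\int_0^1x_1\,dt=(x_1(1)-1)^2$. Feasible original processes with $x_1(1)<1$ and with $x_1(1)>1$ both accumulate at $\hat z$, so there is no local infimum gap. The two classes are joined through $\hat z$, but by no path of feasible original processes. The corresponding mountain pass value is finite for the extended problem and infinite for the original one.
\end{example}

\section{Proof of Theorems \ref{Tmain} and \ref{Tnogap}}

\subsection{Operations on processes}
Let $\bar X$ be $X$ together with the empty process ($S=0$). It is complete and separable for $\dd$. We use four operations on $z=(S,a)$:
\begin{itemize}
\item the \emph{concatenation} $z*z'$;
\item the \emph{restriction} $z[\tau,\tau']$ to $[\tau S,\tau'S]$, shifted so as to start at $0$;
\item the \emph{dilation} $\lambda z:=(\lambda S,a(\cdot/\lambda))$, which has the same endpoint as the control $\lambda a$ on $[0,S]$;
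\item the \emph{slowing} $\Lambda_\eps z:=(S,(1-\eps)a+\eps\ee_0)$, $0\le\eps\le1$, which is strict-sense if $\eps>0$.
\end{itemize}
Each is jointly continuous in all its arguments, both for $\dd$ and for $\dd_\infty$. For $\dd$ this is the continuity of translations and dilations in $L^1$. For $\dd_\infty$ it follows from the equi-Lipschitz continuity of the $\Gamma_z$. In particular $X$ is homeomorphic to $(0,\infty)\times L^1([0,1],\CC)$, and so it is an ANR by (T1).

Convergence for $\dd_\infty$ implies weak convergence of $(w^0,w,|w|)$ in $L^2$. Since \eqref{ext} and its variational equation are linear in the control, the flows then converge locally uniformly, together with their Jacobians.

Insertions are not uniformly small for $\dd$, so we also use
\[
\dd_*(z,z'):=\dd_\infty(z,z')+|Q(z)-Q(z')|,\qquad Q(z):=\|a\|_{L^2}^2 .
\]
The function $Q$ is lower semicontinuous for $\dd_\infty$. Weak convergence together with convergence of norms is strong convergence, so $\dd_*$ and $\dd$ define the same topology. For bounded $S$, inserting a piece of length $t$, applying $\Lambda_t$, or dilating by $1\pm t$ moves a process by $O(t)$ in $\dd_*$, uniformly in the process. Finally, set
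\[
\mu(z):=\int_0^S(w^0|w|)^2\,ds,\qquad
\rho(z):=\dist\big((E(z),\beta(z)),\ \cS\times(-\infty,K]\big).
\]

\subsection{Four technical lemmas}

\begin{lemma}\label{Lret}
Let $\hat z\in X^\cS$ be normal. There are a bounded $\dd_\infty$-open neighborhood $U$ of $\hat z$ in $X$, constants $C>0$ and $\alpha\in(0,1]$, and a map $R:U\to X^\cS$, continuous both for $\dd$ and for $\dd_\infty$, such that
\begin{equation}\label{Rprop}
\dd_*(R(z),z)\le C\rho(z)^\alpha,\qquad\mu(R(z))\ge\tfrac12\mu(z),\qquad R(U\cap X_+)\subseteq X_+ .
\end{equation}
In particular, $R(z)=z$ if $z$ is feasible.
\end{lemma}

\begin{proof}
Let $\hat z=(\hat S,\hat a)$ have trajectory $\hat q$, and let $\K$ and $\Pi$ be associated with $E(\hat z)$. If $\beta(\hat z)=K$, we treat the energy as one more state variable. That is, we append $|w|$ to $F$ and replace $E$, $\cS$, $\K$, $\Pi$ by
\[
(E,\beta),\qquad\cS\times(-\infty,K],\qquad\K\times(-\infty,0],\qquad\Pi\times\min\{\cdot,K\}.
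\]
In both cases, $\rho=\dist(E,\cS)$ on a $\dd_\infty$-neighborhood of $\hat z$.

\smallskip\noindent\emph{Step 1: variations.}
A \emph{word} is a family $\omega(t)\in\bar X$, $t\ge0$, with an associated vector field $Y$, of one of two kinds:
\begin{itemize}
\item a constant control $c\in\CC$ used for time $t$, with $Y=F(\cdot,c)$ and $l=1$;
\item only when $\beta(\hat z)<K$, a family $\omega_B(t)$, with $Y=(0,B)$.
\end{itemize}
In both cases $\omega(t)=t^{1/l}\omega(1)$. By \eqref{asym}, its flow is $q\mapsto q+tY(q_*)+o(t)$ as $(t,q)\to(0,q_*)$.

Let $M(s)$ be the Jacobian at $\hat q(s)$ of the flow of $\hat z$ from $s$ to $\hat S$. Consider the vectors
\begin{equation}\label{vars}
M(s)Y(\hat q(s)),\qquad v_0:=-\int_0^{\hat S}M(s)F(\hat q(s),\hat a(s))\,ds,
\end{equation}
where $s\in[0,\hat S]$ and $Y$ is the field of any word.

We claim that these vectors and $-\K$ generate the whole space as a convex cone. Otherwise some covector $\bar P\ne0$ is nonpositive on the vectors \eqref{vars} and nonnegative on $\K$. Then $\bar PM(s)$ solves the adjoint equation. The constant words give $H\le0$. The vector $v_0$ gives $\int H\,ds\ge0$ along $\hat a$, so $H=0$ a.e.\ along $\hat a$. If $\beta(\hat z)<K$, the brackets $\pm B$ give condition (iii) of Definition \ref{Dab}. If $\beta(\hat z)=K$, then $\bar PM(s)=(P(s),\pi)$ with $\pi\le0$, and $P\neq0$, since $P=0$ would force $\pi<0$ and $\hat w=0$, although $K>0$. In either case $\hat z$ would be abnormal. This proves the claim.

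Apply the claim to the coordinate vectors and their opposites. We obtain words $\omega_1,\dots,\omega_N$, times $\tau_1\hat S\le\dots\le\tau_N\hat S$ with corresponding vectors $v_1,\dots,v_N$ in \eqref{vars}, and continuous functions $t_i(e)\ge0$, $\kappa(e)\in\K$ such that, for every vector $e$,
\begin{equation}\label{span}
\sum_{i=0}^Nt_i(e)v_i=e+\kappa(e),\qquad\sum_{i=0}^Nt_i(e)+|\kappa(e)|\le C|e| .
\end{equation}

\smallskip\noindent\emph{Step 2: one correction.}
To avoid shifting the control repeatedly, we cut it once and keep the pieces apart. For $\zz=(z_1,\dots,z_{N+1},\lambda)\in\bar X^{N+1}\times[\frac12,2]$ and $z\in X$, set
\[
A(\zz):=\lambda(z_1*\dots*z_{N+1}),\qquad
\iota(z):=\big(z[0,\tau_1],z[\tau_1,\tau_2],\dots,z[\tau_N,1],1\big).
\]
Then $A\circ\iota=\mathrm{id}$. We extend $\dd$ and $\dd_\infty$ to tuples by summing over the components.

For $\zz$ near $\iota(\hat z)$ in $\dd_\infty$, put $q:=E(A\zz)$ and $e:=\Pi(q)-q$. Define $\cT\zz$ by the following changes:
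\begin{itemize}
\item append $\omega_i(t_i(e))$ to $z_i$, for $i=1,\dots,N$;
\item replace $\lambda$ by $\lambda-t_0(e)$;
\item apply $\Lambda_{|e|^2}$ to each of the $N+1$ pieces.
\end{itemize}
The map $\cT$ is continuous for both distances. Since $|e|\le L\rho(A\zz)$, we have
\begin{equation}\label{step}
\dd(\cT\zz,\zz)+\dd_*(A\cT\zz,A\zz)\le C\rho(A\zz)^\alpha,
\end{equation}
where $1/\alpha$ is the largest exponent $l$ of the chosen words.

Make the changes one at a time, and let $\zz\to\iota(\hat z)$ in $\dd_\infty$. The $i$-th word enters the assembled process as $\omega_i(\lambda^lt_i)$, with $\lambda\to1$. It starts at a point tending to $\hat q(\tau_i\hat S)$. The flow that follows it converges locally in $C^1$ to the corresponding flow of $\hat z$. So this word changes the endpoint by $t_iv_i+o(t_i)$. The derivative of the endpoint with respect to $\lambda$ tends to $-v_0$, so the second change contributes $t_0v_0+o(t_0)$. The slowing contributes $O(|e|^2)$. By \eqref{span},
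\[
E(A\cT\zz)=\Pi(q)+\kappa(e)+o(|e|).
\]
Hence, by \eqref{clarke}, on some $\dd_\infty$-ball $\mathcal B$ around $\iota(\hat z)$ we have
\begin{equation}\label{half}
\rho(A\cT\zz)\le\tfrac12\rho(A\zz).
\end{equation}

\smallskip\noindent\emph{Step 3: iteration.}
Since $\rho(z)\to0$ as $z\to\hat z$ in $\dd_\infty$, \eqref{step} and \eqref{half} show that, for $U$ small, the iterates $\cT^j\iota(z)$, $z\in U$, stay in $\mathcal B$ and are uniformly Cauchy for $\dd$. Their limit is therefore continuous in $z$ for both distances. Set
\[
R(z):=A\big(\lim_j\cT^j\iota(z)\big).
\]
This process is feasible by \eqref{half}, and summing \eqref{step} gives the first property in \eqref{Rprop}.

Let $e_j$ be the vector used at step $j\ge0$, and define $\eps_j$ by $1-\eps_j=\prod_{k\ge j}(1-|e_k|^2)$. For $i\le N$, the $i$-th piece of the limit is
\[
\Lambda_{\eps_0}z_i*\Lambda_{\eps_0}\omega_i(t_i(e_0))*\Lambda_{\eps_1}\omega_i(t_i(e_1))*\cdots,
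\]
and the last piece is $\Lambda_{\eps_0}z_{N+1}$. The word added at step $j$ is empty unless $\eps_j>0$. So $R(z)$ is strict-sense if $z$ is. Moreover, $\mu(R(z))\ge\lambda_\infty(1-\eps_0)^2\mu(z)$, where $\lambda_\infty$ is the limiting dilation factor. The coefficient is at least $\frac12$ if $U$ is small.
\end{proof}

We define $\cR$ as the union of the sets $U\cap X^\cS$ given by Lemma \ref{Lret}, as $\hat z$ ranges over the normal processes.

\begin{lemma}\label{Lhom}
Let $\Omega\subseteq\cR$ be open and $\eps:\Omega\to(0,\infty)$ continuous. There is a homotopy $\cH:\Omega\times[0,1]\to\Omega$ with $\cH(z,0)=z$, $\dd(\cH(z,t),z)<\eps(z)$, and $\cH(z,t)\in X_+$ for $t>0$.
\end{lemma}

\begin{proof}
Take a countable, locally finite partition of unity $(\chi_i)$ on $\Omega$ with $\operatorname{supp}\chi_i\subseteq U_i$, where $(U_i,R_i)$ is as in Lemma \ref{Lret}. Given $(z,t)$, set $z_0:=z$ and
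\[
z_i:=R_i\big(\Lambda_{t\chi_i(z)}z_{i-1}\big)\ \text{ if }\chi_i(z)>0,\qquad z_i:=z_{i-1}\ \text{ otherwise.}
\]
Near a given $\bar z$, only the finitely many $i$ with $\bar z\in\operatorname{supp}\chi_i$ matter. By induction, for these $i$ and for $(z,t)$ near $(\bar z,0)$, the first formula is defined and continuous, and it takes the value $\bar z$ at $(\bar z,0)$. It agrees with the second formula when $\chi_i(z)=0$, because $z_{i-1}$ is feasible.

So the final value $\cH'(z,t)$ of the sequence is continuous on an open neighborhood of $\Omega\times\{0\}$, and $\cH'(z,0)=z$. It is strict-sense for $t>0$, by \eqref{Rprop}. Shrink the neighborhood so that $\cH'(z,t)\in\Omega\cap B_{\eps(z)}(z)$ on it. It contains a set $\{0\le t\le\delta(z)\}$ with $\delta$ continuous and positive. Take $\cH(z,t):=\cH'(z,t\delta(z))$.
\end{proof}

\begin{lemma}\label{Lhil}
For $U$ as in Lemma \ref{Lret}, the set $\Omega:=U\cap X^\cS$ is a Hilbert manifold.
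\end{lemma}

\begin{proof}
The set $\Omega$ is locally closed in $\bar X$, hence separable and completely metrizable. It is a retract of the open set $R^{-1}(\Omega)\subseteq X$, hence an ANR. We verify (T2) for the distance $\dd_*$. Let $\eps$ and $\phi_k$ be given. We may assume that feasible processes within $\dd_*$-distance $\eps(x)$ of $x\in\Omega$ lie in $\Omega$.

Fix $c\in\CC$ with first component $\frac12$. Let $\ell:\Omega\to(0,1]$ be continuous, and so small that
\[
G(x):=R\big(x*(\ell(x),c)\big)
\]
is defined and lies in $\Omega$. By \eqref{Rprop}, with a constant independent of $\ell$,
\begin{equation}\label{Gest}
\dd_*(G(x),x)\le C\ell(x)^\alpha,\qquad\mu(G(x))\ge\ell(x)/32 .
\end{equation}
If $(w^0,w)$ is the control of $G(x)$, let $G_N(x)$ be the process with control
\[
\big(w^0+\vartheta w^0|w|,\ (1-\vartheta w^0)w\big)\in\CC,\qquad\vartheta(s):=\ell(x)\operatorname{sign}\sin(Ns).
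\]
This control and the modulus of its second component are affine in $\vartheta$. By the Riemann--Lebesgue lemma, as $N\to\infty$,
\begin{equation}\label{osc}
\begin{gathered}
\dd_\infty(G_N(x),G(x))\to0,\\
Q(G_N(x))-Q(G(x))\to\gamma(x):=2\ell(x)^2\mu(G(x)),
\end{gathered}
\end{equation}
uniformly for $x$ in compact sets. Note that $\ell^3/16\le\gamma\le C\ell^2$. On a compact set, $G_N(x)\in U$ for large $N$, and $\rho(G_N(x))\to0$ uniformly. By \eqref{Rprop}, \eqref{osc} then holds for $R\circ G_N$ as well.

We set $\psi_k:=R\circ G_{N_k}\circ\phi_k$ and choose $N_k$ inductively. For $N_k$ large, the image of $\psi_k$ misses the compact union of the preceding images. Otherwise a sequence $R(G_{N_j}(x_j))$, with $N_j\to\infty$ and $x_j\to x$, would converge for $\dd$. By \eqref{osc} its limit would equal $G(x)$ and yet have $Q$-value $Q(G(x))+\gamma(x)$. We also take $N_k$ so large that corresponding points $x=\phi_k(\xi)$ and $x'=\psi_k(\xi)$ satisfy
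\begin{equation}\label{choice}
\dd_\infty(x',G(x))\le\gamma(x)/k,\qquad\gamma(x)/2\le Q(x')-Q(G(x))\le2\gamma(x).
\end{equation}
Then $\dd_*(x',x)\le C\ell(x)^\alpha$ by \eqref{Gest}. This is less than $\eps(x)$ if $\ell$ was chosen small enough.

It remains to check local finiteness. Suppose that $x_j'=\psi_{k_j}(\xi_j)\to x_*\in\Omega$ with $k_j\to\infty$, and put $x_j:=\phi_{k_j}(\xi_j)$. By \eqref{choice}, $G(x_j)\to x_*$ in $\dd_\infty$. Hence
\[
\liminf_jQ(G(x_j))\ge Q(x_*)=\lim_jQ(x_j').
\]
By \eqref{choice} again, $\gamma(x_j)\to0$, and so $\ell(x_j)\to0$. Therefore $\dd_*(x'_j,x_j)\to0$ and $x_j\to x_*$. This gives $\ell(x_*)=0$, a contradiction.
\end{proof}

\begin{lemma}\label{Lweak}
If $O\subseteq X$ is $\dd_\infty$-open, the identity $(O,\dd)\to(O,\dd_\infty)$ is a weak homotopy equivalence.
\end{lemma}

\begin{proof}
For $c=(w^0,w)\in\CC$ put $\tilde c:=(w^0,w,|w|)$, and let $\Delta$ be the compact convex hull of these vectors. Given $N$, a partition of unity on $\Delta$ yields finitely many $c_i\in\CC$ and continuous functions $\lambda_i:\Delta\to[0,1]$ with $\sum_i\lambda_i=1$ and $|\sum_i\lambda_i(b)\tilde c_i-b|\le1/N$.

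Divide the interval $[0,S]$ of a process $z$ into $N$ equal parts. On each part, let $b$ be the mean of $(w^0,w,|w|)$, and use the controls $c_1,c_2,\dots$ in turn, for the time fractions $\lambda_i(b)$. This defines a continuous map $A_N:(X,\dd_\infty)\to(X,\dd)$ with $\dd_\infty(A_Nz,z)\le CS/N$.

Let $\phi:D^k\to O$ be $\dd_\infty$-continuous, and $\dd$-continuous on $\partial D^k$. The homotopy
\[
(x,\tau)\mapsto(A_N\phi(x))[0,\tau]*\phi(x)[\tau,1]
\]
joins $\phi$ to the $\dd$-continuous map $A_N\circ\phi$. It is $\dd_\infty$-continuous, it is $\dd$-continuous on $\partial D^k\times[0,1]$, and by compactness it stays in $O$ for large $N$. Attaching its boundary part to $A_N\circ\phi$ as a collar, we see that $\phi$ is homotopic, relative to $\partial D^k$, to a $\dd$-continuous map. As $k\ge0$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Conclusion of the proofs}

\begin{proof}[Proof of Theorem \ref{Tmain}]
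Part (a) follows from Lemma \ref{Lhil}.

For (b), suppose first that $\Omega\subseteq\cR$. For each $j$, the set of processes with $\operatorname{meas}\{s\in[0,S]:w^0(s)=0\}\ge1/j$ is closed, by the reverse Fatou lemma. So $\Omega\setminus X_+$ is a countable union of closed subsets of the Hilbert manifold $\Omega$. Lemma \ref{Lhom} gives $\cH$, and (T3) gives $h$.

In general, apply this to $\Omega\cap\cR$, with $\eps$ replaced by $\min\{\eps,\frac12\dist(\cdot,\Omega\setminus\cR)\}$. Extend $h$ and $\cH(\cdot,t)$ by the identity on $\Omega\setminus\cR$, which is contained in $X_+$. For $z_0\in\Omega\setminus\cR$, these maps move any $z$ by at most $\frac12\dd(z,z_0)$. Hence $h$, $h^{-1}$ and $\cH$ are continuous at such points too.

For (c), by (T4) we may assume that $\Omega$ lies in one of the sets $U$ of Lemma \ref{Lret}. Then $O:=R^{-1}(\Omega)$ is $\dd_\infty$-open in $X$, and $R$ retracts $O$ onto $\Omega$ in both topologies. So $(\Omega,\dd)\to(\Omega,\dd_\infty)$ is a retract of the weak homotopy equivalence of Lemma \ref{Lweak}, and is one itself.
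\end{proof}

\begin{proof}[Proof of Theorem \ref{Tnogap}]
(a) Let $\hat z$ be normal, let $r>0$, and put $\Omega:=\cR\cap B_r(\hat z)$. If $\phi:D^k\to\Omega$ is strict-sense on $\partial D^k$, then $x\mapsto\cH(\phi(x),1-|x|)$ extends $\phi|_{\partial D^k}$ with values in $X^\cS_+\cap B_r(\hat z)$.

(b) Let $c_\infty<c'<c$ and $\Omega:=\{z\in X^\cS:\Psi(E(z))<c'\}$. This set is relatively $\dd_\infty$-open and contained in $\cR$, and $\phi_0$ has a $\dd_\infty$-continuous extension $D\to\Omega$. Since $(D,D_0)$ is a polyhedral pair, Theorem \ref{Tmain}(c) gives a $\dd$-continuous extension $\phi:D\to\Omega$. Then $x\mapsto\cH(\phi(x),\min\{1,\dist(x,D_0)\})$ is an extension with values in $\Omega\cap X_+$. So $c_+\le c'$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cfiber}]
Take $K=+\infty$ and $\cS=\{(T,x_1)\}$. A multiplier as in Definition \ref{Dab} has $p(0)=0$, hence $p\equiv0$. Then $p_0w^0=0$ a.e., and $p_0=0$ because $T>0$. So all feasible processes are normal, and $X^\cS_+$ is a Hilbert manifold by Theorem \ref{Tmain}.

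It remains to see that $\dd$ induces the $L^1$ topology on the controls $u$. If $u_j\to u$ in $L^1$, the associated processes $z_j$ converge for $\dd_\infty$, and $Q(z_j)=\int_0^T\frac{1+|u_j|^2}{1+|u_j|}\,dt$ converges to $Q(z)$. So $z_j\to z$ for $\dd$. Conversely, if $z_j\to z$ for $\dd$ and $v$ is continuous, then
\[
\|u_j-v\|_{L^1}=\int|w_j-w^0_j\,v(y^0_j)|\,ds\to\|u-v\|_{L^1}.
\]
Taking $v$ close to $u$ gives $u_j\to u$.
\end{proof}

\section{Proof of Theorem \ref{Tindex}}

\subsection{Reduction to the switching times}

\begin{lemma}\label{Lsort}
On a neighborhood of $\hat z$ in $X$ there are a Lipschitz map $\Theta$ into $(0,\infty)^N$, with $\Theta(z_\theta)=\theta$ for $\theta$ near $\hat\theta$, and a function $b\ge0$, positive on $X_+$, such that $e(z):=E(z)-E(z_{\Theta(z)})$ satisfies
\begin{equation}\label{cone}
|e(z)|\le C\,b(z),\qquad P(\hat S)\cdot e(z)\le-c\,b(z)
\end{equation}
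for some constants $C,c>0$.
\end{lemma}

\begin{proof}
We regard $E$ as a function of an arbitrary control $a\in L^1([0,\hat S+1],\R^{1+m})$. Let $q_a$ be the trajectory, and let $M_a(s)$ be the Jacobian of the flow from $s$ to the final time. Then
\begin{equation}\label{diff}
\begin{gathered}
DE(a)a'=\int M_a(s)F(q_a(s),a'(s))\,ds,\\
\frac{d}{ds}\big(M_aY(q_a)\big)=M_a\,[F(\cdot,a),Y](q_a)
\end{gathered}
\end{equation}
for every smooth field $Y$. Both $q_a$ and $M_a$ converge uniformly as $a\to\hat a$ in $L^1$, and $P(\hat S)M_{\hat a}(s)=P(s)$.

The number in (N2) is the left derivative at $s_j$ of $\sigma_{i_{j+1}}$. This function is nonpositive and vanishes at $s_j$, so the number is positive. Choose $0<\eta<\frac13\min_j\hat\theta_j$ such that
\begin{equation}\label{pos}
P\cdot[F_{i_j},F_{i_{j+1}}](\hat q)>0\quad\text{on }J_j:=[s_j-\eta,s_j+\eta],\qquad1\le j<N.
\end{equation}
Let $I_j$ be the union of $[s_{j-1},s_j]$ and the adjacent intervals $J_{j-1}$, $J_j$, with $I_N$ extended up to $\hat S+1$. Put
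\[
\Theta_j(z):=\int_{I_j}w^{i_j}\,ds .
\]
Call a pair $(i,s)$ \emph{allowed} if $i=i_j$ and $s\in I_j$ for some $j$. By (N1) and compactness, $\sigma_i(s)$ has a negative upper bound on the pairs that are not allowed. We modify the control $a$ of $z$ in two steps.

First, let $a^1$ be obtained from $a$ by setting to zero the components that are not allowed, and let $b_1$ be the total integral of those components. If $z\in X_+$, then $b_1>0$, because $i=0$ is not allowed on the middle third of an arc with $i_j\ne0$. The removed components are nonnegative. Integrating \eqref{diff} along the segment from $a^1$ to $a$, we see that $E(a)-E(a^1)$ satisfies \eqref{cone} with $b_1$ in place of $b$, for $z$ near $\hat z$.

Second, we sort the two components left on each $J_j$. Write $i=i_j$, $i'=i_{j+1}$ and $u_j:=w^i+w^{i'}$. Choose $s_j^*\in J_j$ such that
\[
\int_{s_j-\eta}^{s^*_j}w^{i'}\,ds=\int_{s^*_j}^{s_j+\eta}w^i\,ds .
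\]
On $J_j$, let $a^2$ equal $u_j\ee_i$ before $s_j^*$ and $u_j\ee_{i'}$ after it. Elsewhere let $a^2=a^1$. Then $a^2$ is a reparameterization of $z_{\Theta(z)}$, and $a^2\to\hat a$ in $L^1$ as $z\to\hat z$. On $J_j$ we have $a^1-a^2=\dot\gamma_j(\ee_{i'}-\ee_i)$, where
\[
\gamma_j(s):=\int_{s_j-\eta}^sw^{i'}\quad(s\le s_j^*),\qquad
\gamma_j(s):=\int_s^{s_j+\eta}w^i\quad(s\ge s_j^*).
\]
The function $\gamma_j$ is Lipschitz, nonnegative, and zero at the ends of $J_j$.

Let $a_\tau:=a^2+\tau(a^1-a^2)$. On $J_j$ its two nonzero components add up to $u_j$, so $[F(\cdot,a_\tau),F_{i'}-F_i]=u_j[F_i,F_{i'}]$. Integrating by parts in \eqref{diff}, we get
\[
E(a^1)-E(a^2)=-\int_0^1\sum_j\int_{J_j}\gamma_ju_j\,M_{a_\tau}[F_{i_j},F_{i_{j+1}}](q_{a_\tau})\,ds\,d\tau .
\]
By \eqref{pos}, for $z$ near $\hat z$ this vector satisfies \eqref{cone} with $b_2:=\sum_j\int_{J_j}\gamma_ju_j\,ds$ in place of $b$. Take $b:=b_1+b_2$.
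\end{proof}

\subsection{Conclusion of the proof}
By (N3) and the Morse lemma, there are smooth coordinates $(\xi,\xi',\zeta)$ centered at $\hat\theta$, with $\xi\in\R^\nu$, in which
\[
G'=\zeta,\qquad G''(\xi,\xi',0)=|\xi|^2-|\xi'|^2 .
\]
Let $\Xi(z)$ be the $\xi$-coordinate of $\Theta(z)$. The energy bound is inactive near $\hat z$ and plays no further role.

\smallskip\noindent\emph{Step 1: an obstruction.}
Let $z$ be feasible and close to $\hat z$. Since $\Phi(E(z_{\Theta(z)})+e(z))=0$, \eqref{cone} gives $|\zeta|\le Cb(z)$ and $G''\ge cb(z)/2$ at $\Theta(z)$. As $DG''(\hat\theta)=0$, replacing $\zeta$ by $0$ changes $G''$ by $o(1)|\zeta|$. Hence $|\Xi(z)|^2\ge cb(z)/4$. So, for some $r_0>0$,
\begin{equation}\label{obs}
\Xi(z)\ne0\qquad\text{for all }z\in X^\cS_+\cap B_{r_0}(\hat z).
\end{equation}
If $\nu=0$, this set is empty and the theorem is proved. From now on, let $\nu\ge1$.

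\smallskip\noindent\emph{Step 2: feasible perturbations.}
For $z$ near $\hat z$, let $z^j:=z[s_{j-1}/\hat S,s_j/\hat S]$ and
\[
V(z,\theta,\eps):=\Lambda_\eps\Big(\tfrac{\theta_1}{\hat\theta_1}z^1*\dots*\tfrac{\theta_N}{\hat\theta_N}z^N\Big).
\]
Thus $V(z,\hat\theta,0)=z$ and $V(\hat z,\theta,0)=z_\theta$. Equation \eqref{ext} also makes sense for small negative $\eps$. The function $\Phi\circ E\circ V$ is smooth in $(\theta,\eps)$, and its derivatives are jointly continuous in $(z,\theta,\eps)$. At $(\hat z,\hat\theta,0)$, the derivative of its last component with respect to $\eps$ is
\[
-\kappa:=\int_0^{\hat S}\sigma_0\,ds<0,
\]
by \eqref{diff} and (N1). Its Jacobian with respect to $(\zeta,\eps)$ is therefore block triangular and invertible.

Set $\xi'=0$. By the implicit function theorem, the equation $\Phi\circ E\circ V=0$ has a locally unique solution $\zeta=\zeta_z(\xi)$, $\eps=\eps_z(\xi)$. It is smooth in $\xi$, with derivatives jointly continuous in $(z,\xi)$. Let $W(z,\xi)$ be the corresponding value of $V$. Then:
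\begin{itemize}
\item if $\eps_z(\xi)\ge0$, then $W(z,\xi)$ is a feasible process, and it is strict-sense if moreover $\eps_z(\xi)>0$ or $z\in X_+$;
\item if $z$ is feasible, then $\eps_z(0)=0$ and $W(z,0)=z$.
\end{itemize}
At $z=\hat z$, Taylor expansion of the equation gives
\begin{equation}\label{taylor}
\zeta_{\hat z}(\xi)=O(|\xi|^2),\qquad\eps_{\hat z}(\xi)=|\xi|^2/\kappa+O(|\xi|^3).
\end{equation}

\smallskip\noindent\emph{Step 3: a gap of dimension $\nu$.}
For small $\delta>0$, consider $\phi(\xi):=W(\hat z,\xi)$ on the ball $|\xi|\le\delta$. By \eqref{taylor}, this family is feasible and is strict-sense for $\xi\ne0$. It shrinks to $\hat z$ as $\delta\to0$. Since $\Theta$ is Lipschitz and $\Theta(z_\theta)=\theta$, we have $\Xi(\phi(\xi))=\xi+O(|\xi|^2)$. So, on the sphere $|\xi|=\delta$, the map $\Xi\circ\phi$ is homotopic to the identity in $\R^\nu\setminus\{0\}$. By Brouwer's theorem, each of its continuous extensions to the ball has a zero. By \eqref{obs}, the boundary values of $\phi$ have no continuous extension into $X^\cS_+\cap B_{r_0}(\hat z)$.

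\smallskip\noindent\emph{Step 4: no gap of dimension $k<\nu$.}
Fix $r>0$. By \eqref{taylor}, there are $\delta>0$ and an open neighborhood $\mathcal V$ of $\hat z$ such that, for all $z\in\mathcal V$:
\begin{itemize}
\item $D^2\eps_z\ge\kappa^{-1}I$ on the ball $|\xi|\le\delta$, and $\eps_z>0$ on its boundary;
\item $W(z,\xi)\in B_r(\hat z)$ whenever $|\xi|\le\delta$ and $\eps_z(\xi)\ge0$.
\end{itemize}
Let $\phi:D^k\to X^\cS\cap\mathcal V$ be continuous and strict-sense on $\partial D^k$. For small $t>0$, the map $\psi(x):=\Lambda_{t(1-|x|)}\phi(x)$ takes values in $X_+\cap\mathcal V$ and agrees with $\phi$ on $\partial D^k$. It suffices to find a continuous $\xi(\cdot)$ with
\begin{equation}\label{want}
|\xi(x)|\le\delta,\qquad\eps_{\psi(x)}(\xi(x))\ge0,\qquad\xi=0\ \text{ on }\partial D^k .
\end{equation}
Indeed, $x\mapsto W(\psi(x),\xi(x))$ then extends $\phi|_{\partial D^k}$ into $X^\cS_+\cap B_r(\hat z)$.

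Let $\xi_*(x)$ be the minimizer of $\eps_{\psi(x)}$ on the ball and $\eps_*(x)$ the minimum. Both are continuous. Put $O:=\{x\in D^k:\eps_*(x)<0\}$. For $x\in O$, each ray from $\xi_*(x)$ meets the zero set of $\eps_{\psi(x)}$ in the ball at exactly one point, which depends continuously on $x$ and on the direction. For $x\in O\cap\partial D^k$, the origin is such a zero, and it lies in the direction $n(x):=-\xi_*(x)/|\xi_*(x)|$.

The set $O\cap\partial D^k$ is closed in $O$, and $\dim O\le\nu-1$. Hence $n$ extends to a continuous map from $O$ to the unit sphere of $\R^\nu$ \cite[Theorem VI.4]{HW}. For $x\in O$, let $\xi(x)$ be the zero in the direction $n(x)$. For $x\notin O$, let $\xi(x):=\xi_*(x)$.

By uniform convexity, $|\xi(x)-\xi_*(x)|^2\le2\kappa|\eps_*(x)|$ on $O$. So $\xi(\cdot)$ is continuous across the boundary of $O$. For $x\in\partial D^k\setminus O$ we have $\eps_{\psi(x)}(0)=0\le\eps_*(x)$, so $\xi_*(x)=0$. Thus \eqref{want} holds, and the proof is complete. \qed

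\end{document}
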